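# The Price of Monotonicity in Generalized Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schuldenzucker and Seuken (2019) observed that an $\varepsilon$-solution of a generalized circuit can cease to be a solution when the tolerance $\varepsilon$ grows, and they proposed several repairs. We determine how far such repairs can go. Finding an ordinary $\varepsilon$-solution is known to be PPAD-complete for $\varepsilon<1/6$ and to take polynomial time otherwise. We show that for the weakest monotonic refinement of this concept, the threshold is exactly $1/5$. More generally, we classify the problem of satisfying a circuit at several fixed tolerances below $1/2$ at once. For example, $1/6$-solutions and $1/3$-solutions are both easy to find, but finding an assignment that is both is PPAD-complete. In contrast, if the assignment may change, then an affine map turns every $\varepsilon$-solution into a solution for any given larger tolerance below $1/2$. This remains true if scaling gates may multiply by up to 2. For every larger bound on the multipliers, we construct a class of circuits whose complexity alternates infinitely often between polynomial time and PPAD-completeness as $\varepsilon$ decreases.

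## 1 Introduction

Many hardness results for approximate equilibria start from $\varepsilon$-GCircuit (Chen, Deng and Teng, 2009). In this problem, one must assign values in $[0,1]$ to the nodes of a cyclic circuit so that all arithmetic, comparison, and Boolean gates are satisfied with tolerance $\varepsilon$. Rubinstein (2018) proved PPAD-hardness for some constant $\varepsilon$, and Deligkas et al. (2022) did so for all $\varepsilon<1/10$. Kanellopoulos and Melissourgos (2026) recently found the exact threshold: the problem is PPAD-complete for $\varepsilon<1/6$ and solvable in polynomial time for $\varepsilon\ge 1/6$.

Schuldenzucker and Seuken (2019) pointed out that the solution concept is not *monotonic*. A larger tolerance makes more values count as Boolean, which can activate a constraint that was vacuous before. They gave two repairs. The first replaces the Boolean gates by *strong* ones. This yields a monotonic concept that refines the ordinary one for tolerances below $1/4$. The second applies to *Boolean-regular* circuits. It turns an $\varepsilon$-solution into a *normalized* one, which stays valid at larger tolerances. For small $\varepsilon$, all the resulting problems are PPAD-complete, so monotonicity appears to cost nothing.

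In this paper, we show that it has a cost, and we determine the cost exactly. Every monotonic concept that refines the ordinary one at all tolerances below $2/5$ is PPAD-hard for all $\varepsilon<1/5$. Conversely, a normalized $1/5$-solution can be found in polynomial time. These bounds are part of a classification. Fix a set of tolerances below $1/2$ that is a finite union of points and intervals and has a least element $\varepsilon$. Finding one assignment that is valid at all these tolerances is PPAD-complete if $\varepsilon<1/6$, or if $\varepsilon<1/5$ and one of the tolerances is at least $2\varepsilon$. In all other cases it takes polynomial time (Section 3).

We next ask whether it helps to be given an $\varepsilon$-solution. Boolean-regularity consists of two conditions. For every $\varepsilon<1/6$, normalizing a given solution becomes PPAD-complete once either condition may fail at a single node (Section 4).

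Finally, we consider whether the *problem* can get easier as $\varepsilon$ decreases. Schuldenzucker and Seuken raised this possibility and addressed it using Boolean-regular circuits. Kanellopoulos and Melissourgos caution that results do not automatically transfer between tolerances, and they treat two ranges of $\varepsilon$ separately for this reason. We show that results do transfer, on every class of circuits whose multipliers are at most 2. The standard model allows multipliers up to 1. The bound 2 is optimal: above it, there are classes of circuits whose complexity alternates infinitely often (Section 5).

Table 1 lists the thresholds. It includes one more monotonic concept that Schuldenzucker and Seuken discuss, in which Boolean values are exact (Appendix A).

**Table 1** Each problem is PPAD-complete for constant $\varepsilon$ below the threshold and solvable in polynomial time from the threshold on. Multipliers lie in $[0,1]$.

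| Solution concept | Monotonic | Threshold | Source |
|---|---|---|---|
| Ordinary | no | $1/6$ | Kanellopoulos and Melissourgos (2026) |
| Strong | yes | $1/6$ | implicit in their work; see Corollary 2 |
| Normalized | yes | $1/5$ | Corollary 1 |
| Exact-Boolean | yes | $1/4$ | Proposition 7 |

## 2 Preliminaries: Circuits and Solution Concepts

A *generalized circuit* has nodes and gates, and each node is the output of at most one gate. An *assignment* gives each node a value in $[0,1]$. We use the same symbol for a node and its value. Let $[t]:=\min(1,\max(0,t))$. A value is *$\varepsilon$-false* if it is at most $\varepsilon$ and *$\varepsilon$-true* if it is at least $1-\varepsilon$. An *$\varepsilon$-solution* is an assignment that satisfies Table 2.

**Table 2** Constraints at a gate with inputs $a,b$ and output $v$. "True" and "false" mean $\varepsilon$-true and $\varepsilon$-false.

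| Gate | Notation | Constraint |
|---|---|---|
| Constant | $\langle\zeta\rangle$ | $v=\zeta\pm\varepsilon$ |
| Scaling | $\zeta\cdot a$ | $v=[\zeta a]\pm\varepsilon$ |
| Copy | $\mathrm{copy}(a)$ | $v=a\pm\varepsilon$ |
| Addition | $a+b$ | $v=[a+b]\pm\varepsilon$ |
| Subtraction | $a-b$ | $v=[a-b]\pm\varepsilon$ |
| Comparison | $\mathrm{cmp}(a,b)$ | $a>b+\varepsilon\Rightarrow v$ true; $\;a<b-\varepsilon\Rightarrow v$ false |
| OR | $a\vee b$ | some input true $\Rightarrow v$ true; both false $\Rightarrow v$ false |
| AND | $a\wedge b$ | both true $\Rightarrow v$ true; some input false $\Rightarrow v$ false |
| NOT | $\neg a$ | $a$ false $\Rightarrow v$ true; $\;a$ true $\Rightarrow v$ false |

Here $v=t\pm\varepsilon$ means $|v-t|\le\varepsilon$. The first five gates are *arithmetic*, and we call $t$ their *ideal value*. The last three are *Boolean*. Parameters $\zeta$ are rational and lie in $[0,1]$, except that Section 5 allows larger multipliers. The tolerances that define a search problem are rational constants. They lie in $(0,1/2)$ unless stated otherwise, because from $1/2$ on, the all-$1/2$ assignment is a solution. Our algorithms treat a node without a gate as the output of $\langle0\rangle$.

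A solution concept is *monotonic* if its solutions for one tolerance are also solutions for all larger tolerances. The arithmetic and comparison constraints have this property. We use the following variants of the ordinary concept.

- For a set $E$ of tolerances, an *$E$-solution* is an assignment that is a $\gamma$-solution for every $\gamma\in E$. The search problem is $E$-GCircuit.
- A *normalized $\varepsilon$-solution* is an $[\varepsilon,1/2)$-solution. This is the weakest monotonic concept whose solutions are always ordinary solutions.
- In an *$\varepsilon^\beta$-solution*, the premises of the Boolean gates read "false" as $<1/2-\beta$ and "true" as $>1/2+\beta$. Everything else is as in Table 2. The search problem is $\varepsilon$-GCircuit$^\beta$. The case $\beta=\varepsilon$ gives *strong $\varepsilon$-solutions* and the problem $\varepsilon$-GCircuit$^{\rm SB}$.

The last two items are due to Schuldenzucker and Seuken (2019), who consider $\beta\ge\varepsilon$. Two facts are immediate from the definitions.

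**(F1)** An $\varepsilon^\beta$-solution is a $\gamma$-solution whenever $\varepsilon\le\gamma<1/2-\beta$.

**(F2)** An OR, AND, or NOT gate whose output is exactly $\max(a,b)$, $\min(a,b)$, or $1-a$, respectively, is satisfied at every tolerance in $(0,1)$. These are the connectives of Zadeh (1965).

**Lemma 1.** *Finding a normalized $\varepsilon$-solution is in PPAD. So is $\varepsilon$-GCircuit$^\beta$ for rational $\beta>0$.*

*Proof.* Define a self-map of the cube of assignments as follows. An arithmetic gate returns its ideal value, a comparison returns $[1/2+(a-b)/(2\varepsilon)]$, and a Boolean gate returns the value $f$ given in (F2). Every fixed point is a $\gamma$-solution for all $\gamma\in[\varepsilon,1)$. If the Boolean gates return $[1/2+(f-1/2)/(2\beta)]$ instead, every fixed point is an $\varepsilon^\beta$-solution. Both maps are built from rational constants, addition, multiplication by constants, $\max$, and $\min$. Finding an exact rational fixed point of such a map is in PPAD (Etessami and Yannakakis, 2010). □

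Our reductions start from Pure-Circuit. An instance has NOT, OR, and PURIFY gates, and every node is an output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$. NOT and OR obey Table 2, with 0 as false and 1 as true. PURIFY has one input and two outputs and requires:

1. If the input is false or true, then both outputs have that truth value.
2. Whatever the input, at least one output is false or true.

Pure-Circuit is PPAD-complete (Deligkas et al., 2022, Corollary 2.2). Decode $\varepsilon$-false values as 0, $\varepsilon$-true values as 1, and all others as $\bot$. Then NOT and OR are simulated by the gates of the same name. To prove hardness, it therefore suffices to give a *purifier*: a sub-circuit with one input and two outputs that has properties 1 and 2 in every solution.

## 3 Monotonicity Moves the Threshold from 1/6 to 1/5

We prove one lower bound and give two algorithms. Together with the known hardness below $1/6$, they yield the classification.

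### 3.1 Two Tolerances Are Harder than One

At a single tolerance $\varepsilon<1/5$, a node and its negation can both have the value $2\varepsilon$. A second tolerance $\gamma\ge2\varepsilon$ forbids this, and it turns out that nothing more is needed for a purifier. As in Deligkas et al. (2022), the outputs of our purifier are two comparisons that are biased in opposite directions.

**Proposition 1.** *If $\varepsilon<1/5$ and $2\varepsilon\le\gamma<1/2$, then $\{\varepsilon,\gamma\}$-GCircuit is PPAD-hard.*

*Proof.* We show that the following circuit is a purifier with input $u_0$ and outputs $v,w$:
$$u_1=\neg u_0,\qquad u_2=\neg u_1,\qquad u_3=\neg u_2,$$
$$p=u_0+u_2,\qquad q=u_1+u_3,\qquad v=\mathrm{cmp}(p,u_3),\qquad w=\mathrm{cmp}(u_2,q).$$

*Property 1.* Let $u_0$ be $\varepsilon$-true. Then $u_2\ge1-\varepsilon$ and $u_1,u_3\le\varepsilon$, so $p\ge1-\varepsilon$ and $q\le3\varepsilon$. Both $p-u_3$ and $u_2-q$ are at least $1-4\varepsilon>\varepsilon$. Hence $v$ and $w$ are $\varepsilon$-true. If $u_0$ is $\varepsilon$-false, then $u_2\le\varepsilon$, $p\le3\varepsilon$, and $u_3,q\ge1-\varepsilon$. Hence $v$ and $w$ are $\varepsilon$-false.

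*Property 2.* Suppose that $v$ is not $\varepsilon$-true and $w$ is not $\varepsilon$-false. Then $p\le u_3+\varepsilon$ and $q\le u_2+\varepsilon$. Since $2\varepsilon\le\gamma$, the addition gates give
$$[u_0+u_2]\le u_3+\gamma, \tag{1}$$
$$[u_1+u_3]\le u_2+\gamma. \tag{2}$$
We now use the NOT gates at tolerance $\gamma$.

If $u_0\le\gamma$, then $u_1,u_3\ge1-\gamma$ and $u_2\le\gamma$. So (2) gives $1\le2\gamma$, which is false. Thus $u_0>\gamma$.

If $u_2\ge1-\gamma$, then $u_3\le\gamma$ and $u_0+u_2>1$. So (1) gives $1\le2\gamma$ again. Thus $u_2<1-\gamma$, and this forces $u_1>\gamma$.

The right side of (2) is now less than 1, so $u_1+u_3\le u_2+\gamma$ and hence $u_3<u_2$. Then the right side of (1) is less than 1 as well, so $u_0+u_2\le u_3+\gamma$ and hence $u_2<u_3$. This is a contradiction. □

### 3.2 An Algorithm for All Tolerances from 1/5 On

The bound $1/5$ in Proposition 1 cannot be raised, however many larger tolerances we add. The algorithm first propagates labels in the manner of Kleene's (1952) three-valued logic. It then adjusts the values until the Boolean gates hold exactly.

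**Proposition 2.** *For any generalized circuit, one can compute in polynomial time an assignment that is a $\gamma$-solution for all $\gamma\in[1/5,1)$. One can also compute an assignment that is a $(1/5)^\beta$-solution for all $\beta\ge0$.*

*Proof.* All values will lie in $[1/5,4/5]$, and copy gates will hold exactly. We treat scaling gates with $\zeta\ge3/4$ as copy gates. This causes an error of at most $\frac14\cdot\frac45=\frac15$.

*Step 1: Labels.* Label the outputs of additions *high*. Label the outputs of subtractions and of the remaining scaling gates *low*. Label a constant low if $\zeta\le1/2$ and high otherwise. Then apply the following rules to unlabeled outputs for as long as possible.

- A copy takes the label of its input, and a NOT takes the opposite label.
- An OR becomes high if some input is high, and low if both are low. AND is dual.
- $\mathrm{cmp}(a,b)$ becomes high if $a$ is high or $b$ is low. Failing that, it becomes low if $a$ is low or $b$ is high.

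Labels never change. Nodes that remain unlabeled get the value $1/2$. Low nodes will get $1/5$ or $2/5$, and high nodes will get $3/5$ or $4/5$.

*Step 2: Arithmetic gates other than copies.* The following choices depend only on the labels. In each row, the value is within $1/5$ of every possible ideal value.

| Gate | Case | Ideal value in | Value |
|---|---|---|---|
| $a+b$ | both inputs low | $[2/5,4/5]$ | $3/5$ |
| | otherwise | $[7/10,1]$ | $4/5$ |
| $a-b$ | $a$ high, $b$ low | $[1/5,3/5]$ | $2/5$ |
| | otherwise | $[0,3/10]$ | $1/5$ |
| $\zeta\cdot a$, $\zeta<3/4$ | $a$ high, $\zeta\ge1/2$ | $[3/10,3/5]$ | $2/5$ |
| | otherwise | $[0,2/5]$ | $1/5$ |

A constant gets the value closest to $\zeta$ that its label permits.

*Step 3: Comparisons.* A high comparison gets $4/5$. It has $a\ge3/5$ or $b\le2/5$, so the premise $a<b-1/5$ fails and the gate is satisfied. Symmetrically, a low comparison gets $1/5$. An unlabeled comparison has $a=b=1/2$ and is unconstrained.

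*Step 4: Copies and Boolean gates.* We make copies exact and enforce the equations of (F2). At unlabeled outputs these equations already hold. For instance, an unlabeled OR has no high input and at least one unlabeled input, so $\max(a,b)=1/2$.

For a labeled node $v$, let $d(v):=|v-1/2|\in\{1/10,3/10\}$. Given the labels, the remaining equations read as follows.

- For a copy or a NOT, $d(v)=d(a)$.
- For a low OR or a high AND, $d(v)=\min(d(a),d(b))$.
- For a high OR or a low AND, $d(v)$ is the maximum of $d$ over the inputs that have the same label as $v$.

All right sides are non-decreasing in $d$. Start with $d(v)=3/10$ at all these outputs, and lower $d(v)$ whenever it exceeds its right side. No $d(v)$ ever falls below its right side, and each is lowered at most once. So the process ends with all equations satisfied.

The arithmetic and comparison gates now hold at tolerance $1/5$, and hence at all larger tolerances. The Boolean gates hold by (F2). This proves the first claim.

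For the second claim, lower only the outputs of copies in Step 4. Labeled Boolean outputs then keep the values $1/5$ and $4/5$. Every value below $1/2$ is low and every value above $1/2$ is high, so the rules of Step 1 give the required implications. □

### 3.3 An Algorithm for Tolerances Less than a Factor 2 Apart

For $\varepsilon\ge1/6$, the condition $\gamma\ge2\varepsilon$ in Proposition 1 is also optimal. At $\varepsilon=1/6$, this is essentially shown by Kanellopoulos and Melissourgos (2026), whose algorithm uses the values $1/6$, $1/3$, $1/2$, and $5/6$. The following algorithm extends theirs by splitting $1/2$ into the two values $1-3\varepsilon$ and $3\varepsilon$.

We use a simple *fixing procedure*. Each node has a finite *range* of values, some of which are *targets*. A node is *open* until it is *fixed*, which shrinks its range to a single value. Suppose that an open node $v$ has a target $t$ such that output $t$ satisfies the gate of $v$ for all input values from the current ranges. Then we fix $v$ to $t$, and we repeat this for as long as possible. Afterwards, any assignment from the ranges satisfies the gates of all fixed nodes. Only the open nodes remain to be checked.

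**Proposition 3.** *Let $1/6\le\varepsilon<1/5$ and $\beta=1/2-2\varepsilon$. Then an $\varepsilon^\beta$-solution, and hence an $[\varepsilon,2\varepsilon)$-solution, can be computed in polynomial time.*

*Proof.* We use five values $L<D<S\le A<H$. The table shows ideal values that each of them *serves*, that is, approximates within $\varepsilon$. The entry for $S$ uses $\varepsilon\ge1/6$.

| Value | $L=\varepsilon$ | $D=2\varepsilon$ | $S=1-3\varepsilon$ | $A=3\varepsilon$ | $H=1-\varepsilon$ |
|---|---|---|---|---|---|
| Serves | $[0,2\varepsilon]$ | $[\varepsilon,3\varepsilon]$ | $[2\varepsilon,1-2\varepsilon]$ | $[2\varepsilon,4\varepsilon]$ | $[1-2\varepsilon,1]$ |

First delete each copy gate and each scaling gate with $\zeta H\ge1-2\varepsilon$, identifying its output with its input. The error at a deleted scaling gate is at most $(1-\zeta)H\le\varepsilon$. Fix each constant to one of $L,S,H$ that serves it. Then run the fixing procedure with the following data.

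| Kind of node | Output of | Range | Targets | Value if left open |
|---|---|---|---|---|
| logical | comparison, Boolean gate | $\{L,D,H\}$ | $L,H$ | $D$ |
| sum | addition | $\{A,H\}$ | $H$ | $A$ |
| small | subtraction, scaling | $\{L,D,S\}$ | $S$ | $L$ or $D$, chosen below |

Note that $H$ occurs only at fixed nodes, and $L$ occurs only at fixed nodes and open small nodes. Also, if the value of a node is at least $S$, then so is every value in its range. We now check the gates of the open nodes.

*Addition.* If an input were at least $S$, the ideal value would be at least $S+L=1-2\varepsilon$ throughout the ranges, and the output would have been fixed. So both inputs are $L$ or $D$, and $A$ serves.

*Subtraction $a-b$.* If $a\ne H$, the ideal value is at most $A-L=2\varepsilon$, and we choose $L$. Let $a=H$. The range of $b$ is not contained in $\{L,D,S\}$, since otherwise $S$ would always serve. Hence $b$ is not an open small node, its value is already determined, and $b\ge D$. The ideal value is thus known and is at most $1-3\varepsilon\le3\varepsilon$. We choose one of $L,D$ that serves it.

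*Scaling.* If the input is an open small node, $L$ serves. Otherwise the ideal value is known. If it exceeded $3\varepsilon$, the input would be fixed to $H$ and the ideal value would lie in $(3\varepsilon,1-2\varepsilon)$, so the output would have been fixed to $S$. Hence one of $L,D$ serves.

*Comparison.* No input is fixed to $L$ or $H$, since one of the two premises would then be impossible and the output would have been fixed. So both inputs lie in $[\varepsilon,3\varepsilon]$. Suppose that they differ by more than $\varepsilon$. Then the smaller is $L$, so it is an open small node and its range is bounded above by $S$. The larger is at least $S$, so its range is bounded below by $S$. Again one premise is impossible, a contradiction. Hence the gate is unconstrained.

*Boolean gates.* Since $D,S,A\in[2\varepsilon,1-2\varepsilon]$, the premises read only $L$ as false and only $H$ as true. Only open logical nodes have both $L$ and $H$ in their range, and their value is $D$. So a false input cannot be true anywhere in its range, and vice versa. If one premise of the gate held, the other would therefore fail throughout the ranges, and the output would have been fixed. Hence neither premise holds.

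We have found an $\varepsilon^\beta$-solution. By (F1), it is an $[\varepsilon,2\varepsilon)$-solution. □

### 3.4 The Classification

**Theorem 1.** *Let $E\subset(0,1/2)$ be a finite union of rational points and intervals with rational endpoints, and suppose that $E$ has a least element $\varepsilon$. Then $E$-GCircuit is PPAD-complete if*

- *$\varepsilon<1/6$, or*
- *$\varepsilon<1/5$ and $E$ contains some $\gamma\ge2\varepsilon$.*

*In all other cases, it is solvable in polynomial time.*

*Proof.* Membership follows from Lemma 1. For $\varepsilon<1/6$, already $\varepsilon$-GCircuit is hard (Kanellopoulos and Melissourgos, 2026, Theorem 1.1). The second case is Proposition 1. In the remaining cases, either $\varepsilon\ge1/5$ and Proposition 2 applies, or $1/6\le\varepsilon<1/5$ and $E\subseteq[\varepsilon,2\varepsilon)$, so Proposition 3 applies. □

The lower bound limits every possible repair of the solution concept.

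**Corollary 1.** *Consider any monotonic solution concept whose solutions at tolerance $\gamma$ are ordinary $\gamma$-solutions for all $\gamma<2/5$. Its search problem is PPAD-hard for every $\varepsilon<1/5$. This is optimal: finding a normalized $\varepsilon$-solution is PPAD-complete for $\varepsilon<1/5$ and takes polynomial time for $\varepsilon\ge1/5$.*

*Proof.* For $\varepsilon<1/5$, a solution of the given concept at tolerance $\varepsilon$ is also one at tolerance $2\varepsilon<2/5$. It is therefore an $\{\varepsilon,2\varepsilon\}$-solution, and Proposition 1 applies. The last claim is Theorem 1 for $E=[\varepsilon,1/2)$. □

We also obtain the complexity of the variants with stronger Boolean gates.

**Corollary 2.** *Let $0<\beta<1/2-\varepsilon$ be rational. Then $\varepsilon$-GCircuit$^\beta$ is PPAD-complete if $\varepsilon<1/6$, or if $\varepsilon<1/5$ and $\beta<1/2-2\varepsilon$. Otherwise it is solvable in polynomial time. The threshold of $\varepsilon$-GCircuit$^{\rm SB}$ is $1/6$.*

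*Proof.* Membership is Lemma 1, and hardness follows from (F1) and Theorem 1. The concept is monotonic in both $\varepsilon$ and $\beta$, so Propositions 2 and 3 cover the other cases. For strong solutions, put $\beta=\varepsilon$. The problem is hard below $1/6$. Proposition 3 yields a strong $1/6$-solution, which is a strong solution for all larger tolerances. □

Strong solutions thus escape Corollary 1, but only because they stop being ordinary solutions at large tolerances.

## 4 Normalization Needs Both Regularity Conditions

A circuit is *Boolean-regular* if the following hold.

- **(R1)** Every gate that feeds a Boolean gate is a Boolean or comparison gate.
- **(R2)** No gate feeds both a Boolean gate and a non-Boolean gate.

On such circuits, an $\varepsilon$-solution can be normalized in polynomial time (Schuldenzucker and Seuken, 2019, Lemma 2). For $1/6\le\varepsilon<1/5$, Section 3 already shows that this is PPAD-hard on general circuits. We now show that for smaller $\varepsilon$, a single irregular node suffices. We need a hard circuit that can be switched off.

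**Lemma 2.** *From a Pure-Circuit instance $P$, one can construct in polynomial time a Boolean-regular circuit $C_P$ with a node $s$ that has no gate and feeds only Boolean gates, such that:*

1. *For every $\varepsilon<1/6$, every $\varepsilon$-solution in which $s$ is $\varepsilon$-true decodes to a solution of $P$.*
2. *One can compute in polynomial time an assignment with $s=0$ that is a solution for all tolerances in $(0,1/2)$.*

*Proof.* Kanellopoulos and Melissourgos (2026, Lemmas 3.2 and 3.3) show that the following circuit, with input $u$ and outputs $v,w$, is a purifier for every $\varepsilon<1/6$:
$$o=\langle1\rangle,\quad r=o-u,\quad a=\mathrm{cmp}(r,u),\quad r'=o-a,\quad b=a-u,\quad c=u-a,$$
$$w=\mathrm{cmp}(u,b)\vee\mathrm{cmp}(r',b),\qquad z=\mathrm{cmp}(a,c)\vee\mathrm{cmp}(r,c),\qquad v=\mathrm{cmp}(c,z).$$
It is acyclic and Boolean-regular. Its input feeds only non-Boolean gates, and its outputs feed none of its own gates.

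Replace each PURIFY gate of $P$ by this purifier. Wherever a gate of $P$ reads a node $y$, let it read a fresh node $y'=y\wedge s$ instead, with a separate fresh node for each input position. The nodes of $P$ are now outputs of Boolean or comparison gates, and they feed only AND gates. Each fresh node feeds one Boolean gate or one purifier. So $C_P$ is Boolean-regular.

If $s$ is $\varepsilon$-true, then $y'$ has the truth value of $y$ whenever $y$ has one. This gives part 1.

For part 2, set $s$ and all fresh nodes to 0. The rest of the circuit is acyclic. Evaluate it without error, letting $\mathrm{cmp}(a,b)$ be 1 if $a>b$ and 0 otherwise. Every Boolean gate then has inputs in $\{0,1\}$ and the correct output, so all gates hold at all tolerances. □

**Proposition 4.** *Let $\varepsilon<1/6$. Given a circuit and an $\varepsilon$-solution, finding a normalized $\varepsilon$-solution is PPAD-complete. This holds under either of the following restrictions.*

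1. *(R2) holds and (R1) fails at only one node. In this case, for any fixed $\gamma\in(\varepsilon,1/2)$, it is PPAD-hard to find an $\{\varepsilon,\gamma\}$-solution even when an $[\varepsilon,\gamma)$-solution is given.*
2. *(R1) holds and (R2) fails at only one node.*

*Proof.* Membership is Lemma 1. For hardness, add to $C_P$ a new node $z$ and the gates
$$t_1=\neg z,\qquad t_2=\neg z,\qquad t=t_1+t_2,\qquad k=\langle0\rangle,\qquad s=\mathrm{cmp}(t,k).$$
Consider an $\{\varepsilon,\gamma\}$-solution with $z\le\gamma<1/2$. Then $t_1,t_2>1/2$, so $t\ge1-\varepsilon>k+\varepsilon$. Hence $s$ is $\varepsilon$-true, and we obtain a solution of $P$. On the other hand, setting $t_1=t_2=t=k=s=0$ satisfies these five gates at every tolerance smaller than $z$. Lemma 2 extends these values to $C_P$.

It remains to force $z\le\gamma$ while permitting $z>\varepsilon$.

1: Let $z=\langle\gamma-\varepsilon\rangle$. Every $\varepsilon$-solution has $z\le\gamma$, and the choice $z=\gamma$ yields an $[\varepsilon,\gamma)$-solution.

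2: Let $\gamma=3\varepsilon$, $z=\mathrm{cmp}(k,z')$, and $z'=\mathrm{copy}(z)$. If $z>3\varepsilon$, then $z'>2\varepsilon\ge k+\varepsilon$, which forces $z\le\varepsilon$. So every $\varepsilon$-solution has $z\le\gamma$. The choice $z=2\varepsilon$, $z'=\varepsilon$ yields an $\varepsilon$-solution.

In both cases $z$ is the only irregular node, and it violates only the stated condition. □

## 5 Monotonicity up to a Change of Coordinates

So far, one assignment had to serve several tolerances. To compare the difficulty of two tolerances, we need less: it is enough to convert a solution for one into a solution for the other. In this section, scaling gates may have multipliers above 1.

### 5.1 Multipliers up to 2

**Proposition 5.** *Let all multipliers lie in $[0,2]$, and let $0<\varepsilon<\varepsilon'<1/2$. Define*
$$\lambda:=\frac{1-2\varepsilon'}{1-2\varepsilon},\qquad \varphi(t):=\lambda t+\frac{1-\lambda}{2}.$$
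*Applying $\varphi$ to every value of an $\varepsilon$-solution gives an $\varepsilon'$-solution of the same circuit.*

*Proof.* We have $0<\lambda<1$, $\varphi(\varepsilon)=\varepsilon'$, and $\varphi(1-\varepsilon)=1-\varepsilon'$. So $\varphi(t)$ is $\varepsilon'$-false exactly if $t$ is $\varepsilon$-false, and likewise for true. This settles the Boolean gates. It also settles the comparisons, because $\varphi(a)-\varphi(b)>\varepsilon'$ implies $a-b>\varepsilon$, and symmetrically.

The ideal value of an arithmetic gate is $[\ell(a,b)]$ for an affine function $\ell$. Let $c:=\ell(1/2,1/2)$. For the five gate types, $c$ equals $\zeta$, $\zeta/2$, $1/2$, $1$, and $0$, respectively. So $c\in[0,1]$ in every case.

Put $t:=\ell(a,b)$. The new ideal value is $t':=[\lambda t+(1-\lambda)c]$. Checking the cases $t<0$, $0\le t\le1$, and $t>1$ shows that
$$\lambda[t]\le t'\le\lambda[t]+1-\lambda.$$
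Thus $|t'-\varphi([t])|\le(1-\lambda)/2$. For the output $v$, we get
$$|\varphi(v)-t'|\le\lambda\,|v-[t]|+\frac{1-\lambda}{2}\le\varphi(\varepsilon)=\varepsilon'.\qquad\square$$

**Corollary 3.** *On every class of circuits with multipliers in $[0,2]$, $\varepsilon'$-GCircuit reduces to $\varepsilon$-GCircuit whenever $\varepsilon<\varepsilon'<1/2$. The reduction does not change the circuit.*

In the standard model, hardness therefore transfers to smaller tolerances and algorithms transfer to larger ones. This holds under any restriction on gate types, fan-out, or graph structure.

### 5.2 Multipliers above 2

With any larger multiplier, a circuit can detect its own tolerance. The reason is that $t\mapsto mt-\varepsilon$ has its fixed point below $\varepsilon$ when $m>2$. Repeated scaling then amplifies every value that is not false, whatever errors are made.

**Proposition 6.** *Fix a rational $m>2$. Given rationals $0<\sigma<\tau\le1/6$, one can construct in polynomial time a circuit with multipliers at most $m$ and a node $s$ such that:*

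1. *If $\varepsilon\in[\sigma,\tau)$, then $s$ is $\varepsilon$-true in every $\varepsilon$-solution.*
2. *For every other rational $\varepsilon\in(0,1/2)$, an $\varepsilon$-solution with $s=0$ can be computed in polynomial time.*

*Proof.* We may assume $m\le3$. Let $c_0:=1$ and $c_{i+1}:=mc_i-1$. This sequence grows by at least $m-2$ in each step. Let $k$ be the first index with $c_k>2$. Then $c_k\le5$, so $\zeta:=(c_k-2)\sigma$ lies in $(0,1/2)$.

The circuit has a node $y_0$ without a gate, the gates $y_{i+1}=m\cdot y_i$ for $0\le i<k$, and
$$g=\neg y_0\vee\mathrm{cmp}(y_k,\langle\zeta\rangle),\qquad h=\mathrm{cmp}(\langle3\tau\rangle,\langle0\rangle),\qquad s=g\wedge h.$$

1: The inputs of $h$ differ by at least $3\tau-2\varepsilon>\varepsilon$, so $h$ is true. If $y_0\le\varepsilon$, then $g$ is true as well. So let $y_0>\varepsilon$.

We claim that for each $i$, either $y_i>c_i\varepsilon$ or $y_i\ge1-\varepsilon$. This holds for $i=0$. If $my_i\ge1$, then $y_{i+1}\ge1-\varepsilon$. Otherwise $y_i<1/2$, so $y_i>c_i\varepsilon$ by induction, and $y_{i+1}\ge my_i-\varepsilon>c_{i+1}\varepsilon$.

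We have $c_k\varepsilon\ge\zeta+2\varepsilon$ because $\varepsilon\ge\sigma$, and $1-\varepsilon>\zeta+2\varepsilon$ because $\varepsilon<1/6$. So $y_k>\zeta+2\varepsilon$ in either case. Hence the comparison in $g$ is true, and so are $g$ and $s$.

2: If $\varepsilon\ge\tau$, give the inputs of $h$ the values $\max(0,3\tau-\varepsilon)\le2\varepsilon$ and $\varepsilon$. This permits $h=s=0$. Evaluate the other gates without error, starting from $y_0=0$.

If $\varepsilon<\sigma$, put $\eta:=(c_k-2)(\sigma-\varepsilon)/m^k$, and set
$$y_0:=\varepsilon+\eta,\qquad y_{i+1}:=[my_i]-\varepsilon.$$
By induction, $\varepsilon<y_i\le c_i\varepsilon+m^i\eta$. In particular, $y_k\le\zeta+2\varepsilon$. Give $\langle\zeta\rangle$ the value $\zeta+\varepsilon$. Now neither input of the OR gate is forced to be true. Set both of them, $g$, and $s$ to 0, and evaluate $h$ without error. □

**Corollary 4.** *Fix a rational $m>2$ and allow multipliers up to $m$.*

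1. *For all $0<\varepsilon<\varepsilon'<1/6$, finding an $\varepsilon'$-solution is PPAD-complete even when an $\varepsilon$-solution is given.*
2. *Let $I:=\bigcup_{j\ge2}[4^{-j},2\cdot4^{-j})$. There is a polynomial-time recognizable class of circuits on which $\varepsilon$-GCircuit is PPAD-complete for every rational $\varepsilon\in I$ and solvable in polynomial time for every other rational $\varepsilon\in(0,1/2)$.*

*Proof.* The proof of Lemma 1 works for all multipliers, so the problems are in PPAD. Identify the node $s$ of Proposition 6 with the node $s$ of $C_P$ from Lemma 2. For a tolerance in $[\sigma,\tau)$, every solution of the combined circuit solves $P$. For any other tolerance, we can compute a solution with $s=0$.

For part 1, take $\sigma=\varepsilon'$ and $\tau=1/6$. For part 2, take the class of all combined circuits with $\sigma=4^{-j}$ and $\tau=2\sigma$, over all $P$ and all $j\ge2$. We encode these circuits so that $P$ and $j$ can be read off. □

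## 6 Conclusion

We have shown that the two natural meanings of monotonicity behave differently. If the assignment may change, the standard model is already monotonic, and it stays so for multipliers up to exactly 2. If one assignment must remain valid, the hardness threshold rises from $1/6$ to $1/5$. Between these two values, hardness appears precisely when the tolerances span a factor of 2.

The second effect may be useful in reductions. A target problem whose Boolean gadgets work at both tolerances $\varepsilon$ and $2\varepsilon$ inherits hardness for gate errors up to any $\varepsilon<1/5$, which is beyond the reach of $\varepsilon$-GCircuit.

We leave open the threshold of one monotonic variant proposed by Schuldenzucker and Seuken (2019), namely circuits without Boolean gates. It is at most $1/6$, but all hardness proofs in this paper use Boolean gates.

# Appendix

## A Exact Boolean Values

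Schuldenzucker and Seuken (2019, Section 5.1 and Remark 3) discuss a further monotonic variant, which goes back to Daskalakis, Goldberg and Papadimitriou (2009). We formalize it as follows. An *exact-Boolean $\varepsilon$-solution* satisfies Table 2 with "false" meaning exactly 0 and "true" meaning exactly 1, in both premises and conclusions.

**Proposition 7.** *With multipliers in $[0,1]$, finding an exact-Boolean $\varepsilon$-solution is PPAD-complete for $\varepsilon<1/4$ and takes polynomial time for $\varepsilon\ge1/4$.*

*Proof.* The fixed points of the first map in Lemma 1 are exact-Boolean solutions, which gives membership.

*Hardness.* Let $\varepsilon<1/4$, and decode every value in $(0,1)$ as $\bot$. We construct a purifier with input $u_0$. Add $u_{i+1}=\neg u_i$ for $i=0,1,2$, and add $o=\mathrm{cmp}(\langle1\rangle,\langle0\rangle)$, which must equal 1. For each $r\in\{u_0,\dots,u_3\}$, let $r'$ and $r''$ be the two nodes whose indices have the opposite parity. Add
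$$e_r=(r'+r'')+(o-r),\qquad f_r=r'-r,\qquad T_r=\mathrm{cmp}(r,e_r),\qquad U_r=\mathrm{cmp}(r,f_r).$$

Suppose that $u_0\in\{0,1\}$. Then $r\in\{0,1\}$ and $r'=r''=1-r$. If $r=1$, then $e_r\le3\varepsilon<1-\varepsilon$ and $f_r\le\varepsilon$. If $r=0$, then $e_r,f_r\ge1-\varepsilon$. In both cases $T_r=U_r=r$.

For arbitrary $u_0$, at least one of these eight comparisons lies in $\{0,1\}$. To see this, first let $r$ be the largest of the four nodes. Then $f_r\le\varepsilon$, so $U_r=1$ if $r>2\varepsilon$. Otherwise all four nodes are at most $2\varepsilon<1/2$, and we let $r$ be the smallest. The two inputs of $e_r$ are at least $2r-\varepsilon$ and $1-r-\varepsilon$. These bounds sum to $1+r-2\varepsilon\le1$. Hence $e_r\ge1+r-3\varepsilon>r+\varepsilon$, and $T_r=0$.

Negate the four comparisons that belong to $u_1$ and $u_3$. Let $v$ be the OR, and $w$ the AND, of the eight resulting nodes. If $u_0\in\{0,1\}$, then $v=w=u_0$. In any case one of the eight nodes is 1 or 0, so $v=1$ or $w=0$. This is a purifier.

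*Algorithm.* By monotonicity, it suffices to treat $\varepsilon=1/4$. Measure all values in units of $1/4$, so that the tolerance is 1 and "true" is 4. Run the fixing procedure of Section 3.3 with the following data.

- Outputs of comparison and Boolean gates have range $\{0,1,4\}$ and targets 0 and 4. If left open, they get the value 1.
- Outputs of arithmetic gates have range $\{1,2,3\}$ and target 3. If left open, they get the value 1 or 2, chosen below.

Thus fixed nodes have values in $\{0,3,4\}$, and open nodes have values in $\{1,2\}$. We check the gates of the open nodes.

A comparison with a fixed input has an impossible premise, so its output is fixed. An open comparison therefore has two open inputs. They differ by at most 1, so the gate is unconstrained.

The values 0 and 4 occur only at fixed nodes. If a premise of a Boolean gate holds, it thus holds throughout the ranges, and the output is fixed. So open Boolean gates are unconstrained.

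An arithmetic output is fixed if its ideal value is at least 2 throughout the ranges. For an open one, there are three cases.

- *Addition.* No input is fixed to 3 or 4, and at most one input is arithmetic. If exactly one is, the ideal value lies in $[1,3]$, and we choose 2. If none is, it lies in $[0,2]$, and we choose 1.
- *Subtraction $a-b$ with $a\in\{3,4\}$ and $b$ open.* The ideal value lies in $[1,3]$, and we choose 2.
- *Any other gate.* Either all inputs are fixed, or the first input is at most 2. In both cases the ideal value is at most 2, and we choose 1.

None of these choices depends on the values chosen at other open arithmetic nodes, so all gates are satisfied. □
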